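\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Predefined-Time Barrier Function Control of a Perturbed Chain of Integrators via a Single Lyapunov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov redesign can be combined with adaptive gains to reject a bounded perturbation whose bound is unknown. Estrada, P\'erez-Pinacho, Cruz-Ancona and Fridman proposed such a controller to bring a chain of integrators into a prescribed ellipsoid before a predefined time and to keep it there. This note gives a short proof of their theorem, under a gain margin condition on the uncertain control coefficient that their proof uses and their statement omits. One differential inequality covers both phases of the controller. No change of time scale, analysis of the adaptation law or Barbalat's lemma is needed. An explicit trajectory shows that, for chains of length at least two, the statement is false if the margin condition is simply dropped. One additional term in the controller makes the condition unnecessary.
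\end{abstract}

\section{Introduction}

In Lyapunov redesign \cite{gutman,leitmann}, a switching term is added to a nominal feedback so that the nominal Lyapunov function still decreases under matched perturbations. Its gain has to dominate the perturbation. When no bound on the perturbation is available, Estrada et al.\ \cite{estrada} use a proportional navigation feedback (PNF) with an adaptive switching term, followed by a barrier function gain. Three properties of this closed loop have to be established:
\begin{enumerate}
\item[(i)] The state enters a prescribed ellipsoid before a predefined time.
\item[(ii)] From then on, it stays inside the barrier.
\item[(iii)] The control signal is bounded along each trajectory.
\end{enumerate}

For (i), gains that blow up at the predefined time were applied to chains of arbitrary length by Song et al.\ \cite{song}. Chitour, Ushirobira and Bouhemou \cite[Section 3]{cub} simplified that analysis with a time-varying dilation of weights $n,\dots,1$, a new time scale and a quadratic input-to-state estimate. Theirs is the closest earlier argument to the one given here, and the idea of the dilation is taken from it. Their linear result concerns a suitably chosen feedback, without adaptation or barrier.

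The proof of (i) in \cite{estrada} follows another route. It changes state and time as in \cite{gomez}, includes the adaptive gain in a composite Lyapunov function, and uses Barbalat's lemma to show that the new state $y$ tends to zero. However, the original state is $x=\Omega(t)y$ with $\Omega$ unbounded for $n\ge2$, so a decay rate for $y$ is also needed. (The last step of \cite[Appendix A.3]{estrada} has $\Omega^{-1}$ in place of $\Omega$.) Property (iii) is then treated by a further Lyapunov estimate.

For (ii), barrier function gains were developed in \cite{obeid}, and applied to chains of integrators and to Lyapunov redesign in \cite{laghrouche,colf,cruz}. The threshold argument used below for this phase is the usual one, and it also appears in \cite{estrada}.

The contributions of this note are as follows:
\begin{itemize}
\item Properties (i)--(iii) are obtained from one inequality, written in the original time for the dilation of weights $n-1,\dots,0$. The dilated state eventually dominates $x$, so no decay rate is needed, and the adaptive term is discarded because of its sign. The controller and the range of its parameters are those of \cite{estrada}. So is the gain margin condition \eqref{eq:margin}, which appears there only inside the proofs.
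\item For $n\ge2$ and every tuning, (i) is shown to fail for some control coefficient violating \eqref{eq:margin} and some bounded perturbation.
\item With one more term in the reaching gain, the same proof gives (i)--(iii) without \eqref{eq:margin}.
\end{itemize}

Section \ref{sec:ps} fixes the setting, Section \ref{sec:main} states the controller and the theorem, and Section \ref{sec:margin} examines the margin condition. Conclusions are drawn in Section \ref{sec:concl}. The computations are in Appendix \ref{app}; the theorem uses only \ref{app:ineq}--\ref{app:barrier}.

\medskip\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues of a symmetric matrix. The vectors $e_1,\dots,e_n$ form the standard basis, $J_ne_1=0$, and $J_ne_i=e_{i-1}$ for $i\geq2$. We set $\sign(0)=[-1,1]$, so that $s\sign(s)=|s|$ for every $s$.

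\section{Problem Statement}\label{sec:ps}

The plant is
\begin{equation}\label{eq:sys}
\dot x=J_nx+e_n\big[b(t)(1+\delta_b(t))u+f(t)\big],\qquad x(0)=x_0\in\mathbb R^n,
\end{equation}
where $b(t)\ge\underline b>0$ is known, and $\delta_b$, $f$ are unknown measurable functions.

\begin{assum}\label{ass}
There are constants $M>0$ and $0\le\varepsilon_b<1$ with $|f(t)|\le M$ and $|\delta_b(t)|\le\varepsilon_b$ for all $t\ge0$.
\end{assum}

Given $\gamma>0$ and $Q=Q^T>0$, let $P=P^T>0$ solve the Riccati equation
\begin{equation}\label{eq:are}
J_n^TP+PJ_n-\gamma Pe_ne_n^TP+Q=0,
\end{equation}
and put $V(x)=x^TPx$. Fix any time $T>0$ and any barrier width $\epsilon>0$. The goal is to reach $\mathcal S_{\epsilon/2}=\{V\le\epsilon/2\}$ before $T$ and to remain afterwards in $\mathcal S_\epsilon=\{V<\epsilon\}$, without using $M$. Write
\[
k=\tfrac12\big(1+\tfrac1\gamma\big),\qquad \beta=1-\varepsilon_b,\qquad p=\lambda_{\max}(P).
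\]
The design parameters $\alpha>0$ and $\gamma$ are subject to
\begin{gather}
c:=\lambda_{\min}(Q)-2\alpha(n-1)p>0,\label{eq:alpha}\\
2k\beta\ge\gamma,\quad\text{that is,}\quad \varepsilon_b\le1-\frac{\gamma^2}{1+\gamma}.\label{eq:margin}
\end{gather}

\begin{rem}
Inequality \eqref{eq:alpha} is the condition on $\alpha$ in \cite{estrada}. The gain margin condition \eqref{eq:margin} is imposed, as an equality, in \cite[Appendix A.1]{estrada}, and the proofs for both phases there refer to that step. The theorem as printed retains only its consequence $\gamma\le(1+\sqrt5)/2$. Proposition \ref{prop:counter} shows that this is not enough.
\end{rem}

\section{Control design and main result}\label{sec:main}

The control law of \cite{estrada} is
\begin{equation}\label{eq:u}
u=-b(t)^{-1}\big[\kappa^nu_0+\Lambda\sign(u_0)\big],\qquad u_0=k\,e_n^TP\Omega^{-1}x,
\end{equation}
where $\Omega=\diag(1,\kappa,\dots,\kappa^{n-1})$ and the gains $\kappa$, $\Lambda$ depend on the phase.

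A \emph{trajectory} is a maximal, locally absolutely continuous solution of the resulting differential inclusion. This covers Filippov solutions, and uniqueness is not required. In each phase the right-hand side is locally bounded, measurable in $t$ and upper semicontinuous in the state, with nonempty compact convex values. For such inclusions, solutions exist locally and can be continued as long as their graph stays in a compact subset of the domain \cite[\S7]{filippov}.

\subsection{Predefined time reaching phase}

The first pair of gains, defined for $0\le t<T$, is
\begin{equation}\label{eq:g1}
\kappa=\frac1{\alpha(T-t)},\qquad\Lambda=\Gamma,\qquad
\dot\Gamma=\kappa^{1-n}\,|e_n^TP\Omega^{-1}x|,
\end{equation}
with $\Gamma(0)\ge0$. (Remark \ref{rem:neg} covers negative initial values.)

\begin{lem}\label{lem:reach}
Under Assumption \ref{ass}, \eqref{eq:alpha} and \eqref{eq:margin}, every trajectory of \eqref{eq:sys}, \eqref{eq:u}, \eqref{eq:g1} exists on $[0,T)$ and meets $\mathcal S_{\epsilon/2}$ at some time $t<T$.
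\end{lem}

\subsection{Barrier function phase}

The second pair of gains, defined for $x\in\mathcal S_\epsilon$, is
\begin{equation}\label{eq:g2}
\kappa=1,\qquad\Lambda=\frac{V(x)}{\epsilon-V(x)}.
\end{equation}

\begin{lem}\label{lem:barrier}
Under Assumption \ref{ass}, \eqref{eq:alpha} and \eqref{eq:margin}, every trajectory of \eqref{eq:sys}, \eqref{eq:u}, \eqref{eq:g2} with $x(t_0)\in\mathcal S_{\epsilon/2}$ exists for all $t\ge t_0$ and satisfies
\[
V(x(t))\le\sigma:=\epsilon\max\Big\{\frac12,\frac M{M+\beta}\Big\}<\epsilon .
\]
\end{lem}

\subsection{Main Result}

Let $T_1\geq0$ be the first time at which $x\in\mathcal S_{\epsilon/2}$. The complete controller is \eqref{eq:u} with the gains \eqref{eq:g1} for $t<T_1$ and \eqref{eq:g2} for $t\ge T_1$.

\begin{thm}[{\cite[Section 3.3]{estrada}}]\label{thm}
Let Assumption \ref{ass}, \eqref{eq:alpha} and \eqref{eq:margin} hold. For all $T>0$, $\epsilon>0$ and $x_0\in\mathbb R^n$, every closed-loop trajectory exists on $[0,\infty)$, has $T_1<T$, and lies in $\mathcal S_\epsilon$ for all $t\ge T_1$. The control is bounded along each trajectory.
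\end{thm}

\begin{proof}
A) By Lemma \ref{lem:reach}, the closed set $\mathcal S_{\epsilon/2}$ is met at a first time $T_1<T$. The functions $x$, $\kappa$, $\Omega^{-1}$ and $\Gamma$ of the first phase are continuous on $[0,T_1]$, so $u$ is bounded in this phase.

B) By Lemma \ref{lem:barrier} with $t_0=T_1$, the trajectory continues for all time with $V\le\sigma<\epsilon$. Hence $x$ is bounded and $\Lambda\le\sigma/(\epsilon-\sigma)$, so $u$ is bounded in this phase too.
\end{proof}

\section{Role of the gain margin}\label{sec:margin}

This section is not used in the proof of Theorem \ref{thm}. Its first result shows that no tuning of the controller works for all $\varepsilon_b<1$.

\begin{prop}\label{prop:counter}
Let $n\ge2$, and fix any $\gamma,\alpha,T,\epsilon>0$, $Q>0$ and $\Gamma(0)$. There are a constant $\delta_b\in(-1,0)$, a bounded $f$, and a trajectory of \eqref{eq:sys}, \eqref{eq:u}, \eqref{eq:g1} that avoids $\mathcal S_{\epsilon/2}$ on $[0,T)$ and satisfies $\|x(t)\|\to\infty$ as $t\to T$.
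\end{prop}

A control coefficient of unknown size can be overcome by a gain factor that grows without bound during the reaching phase, as in \cite[Section IV]{colf}. Here this idea takes the following form.

\begin{prop}\label{prop:repair}
Replace $\Lambda=\Gamma$ in \eqref{eq:g1} by $\Lambda=\Gamma+\kappa^{n+1}|u_0|$. Then the conclusions of Theorem \ref{thm} hold under Assumption \ref{ass} and \eqref{eq:alpha} alone.
\end{prop}

\section{Conclusion}\label{sec:concl}

Under the gain margin condition, both phases of the controller of \cite{estrada} are governed by one Lyapunov inequality. The target is reached because the PNF gain tends to infinity and is not integrable. The state then remains confined because the barrier gain outweighs the perturbation near the boundary. The adaptation law plays no part in either conclusion. If no margin on the control coefficient is known and $n\ge2$, the controller has to be modified, and one additional term suffices.

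\appendix
\section{Technical proofs}\label{app}

\subsection{The inequality common to both phases}\label{app:ineq}

Set
\[
z_i=\kappa^{n-i}x_i\quad(1\le i\le n),\qquad s=e_n^TPz,\qquad W=z^TPz.
\]
Then $z=\kappa^{n-1}\Omega^{-1}x$, so $\kappa^nu_0=k\kappa s$. Also $\dot\kappa=a\kappa^2$, with $a=\alpha$ in the first phase and $a=0$ in the second. With $D=\diag(n-1,\dots,1,0)$, we get almost everywhere
\[
\dot z\in\kappa(J_n+aD)z+e_n\big[f-(1+\delta_b)(k\kappa s+\Lambda\sign s)\big].
\]
By \eqref{eq:are}, $2z^TPJ_nz=-z^TQz+\gamma s^2$. Moreover, $2a\,z^TPDz\le2\alpha(n-1)p\|z\|^2$, $1+\delta_b\ge\beta$ and $\Lambda\ge0$. Therefore
\begin{equation}\label{eq:key}
\dot W\le-c\kappa\|z\|^2+(\gamma-2k\beta)\kappa s^2+2|s|(M-\beta\Lambda).
\end{equation}
Under \eqref{eq:margin}, the middle term is nonpositive and can be dropped.

\subsection{Proof of Lemma \ref{lem:reach}}\label{app:reach}

On each compact subinterval of $[0,T)$, the right-hand side of the closed loop grows at most linearly in $(x,\Gamma)$. Hence the trajectory exists on $[0,T)$.

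Suppose that it never meets $\mathcal S_{\epsilon/2}$. Then $\|x\|\ge r:=\sqrt{\epsilon/(2p)}$ throughout. For $t$ close to $T$ we have $\kappa\ge\max\{1,4Mp/(cr)\}$, and so
\[
\|z\|\ge\|x\|\ge r,\qquad 2M|s|\le2Mp\|z\|\le\tfrac c2\kappa\|z\|^2 .
\]
For these $t$, inequality \eqref{eq:key} and $\Lambda\ge0$ give
\begin{equation}\label{eq:reach}
\dot W\le-c\kappa\|z\|^2+2M|s|\le-\frac{cr^2}{2\alpha(T-t)}.
\end{equation}
Integrating, $W(t)\to-\infty$ as $t\to T$, which contradicts $W\ge0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}

Now $z=x$ and $W=V$. If $\sigma<V<\epsilon$, then $\beta\Lambda\ge M$, and \eqref{eq:key} gives $\dot V\le0$. Thus $V$ is nonincreasing on every time interval on which it exceeds $\sigma$. Since it starts at or below $\sigma$, it never exceeds $\sigma$. The trajectory stays in the compact subset $\{V\le\sigma\}$ of $\mathcal S_\epsilon$, so it exists for all $t\ge t_0$. \hfill$\square$

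\medskip
The proof of Theorem \ref{thm} is now complete.

\begin{rem}\label{rem:neg}
If $\Gamma(0)<0$, then $\Gamma\ge\Gamma(0)$ shows that the switching term contributes at most $4|\Gamma(0)||s|$ to $\dot W$. Appendix \ref{app:reach} applies with $M+2|\Gamma(0)|$ in place of $M$, so Theorem \ref{thm} holds for every real $\Gamma(0)$.
\end{rem}

\begin{rem}
Among the scalings $z_i=\kappa^{m-i}x_i$, the one in \cite{estrada,gomez} has $m=1$ and the one in \cite{cub} has $m=n+1$. The bound $\|z\|\ge\|x\|$ for $\kappa\ge1$ needs $m\ge n$. The bound $\|D\|\le n-1$, which gives the whole range \eqref{eq:alpha}, needs $m\le n$. This explains the choice $m=n$.
\end{rem}

\subsection{Proof of Proposition \ref{prop:counter}}

We first check that $P_{n1}>0$. By \eqref{eq:are}, the companion matrix $A=J_n-\gamma e_ne_n^TP$ satisfies $A^TP+PA\le-Q$, so it is Hurwitz. The constant term $\gamma P_{n1}$ of its characteristic polynomial is therefore positive.

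For $0<\nu<1$ and $C>0$, let $x_1=C(T-t)^\nu$ and $x_i=x_1^{(i-1)}$. Then
\[
x_1^{(j)}=q_j\kappa^jx_1,\qquad q_j=\alpha^j\prod_{l=0}^{j-1}(l-\nu),\qquad q_0=1.
\]
Hence $\Omega^{-1}x=x_1(q_0,\dots,q_{n-1})^T$ and $u_0=khx_1$, where $h=\sum_{i=1}^nP_{ni}q_{i-1}$. For $j\ge1$, the number $q_j$ is negative and tends to $0$ with $\nu$. Thus $h\to P_{n1}>0$ as $\nu\to0$, and we can fix $\nu$ so that $h>0$ and $\eta:=-q_n/(kh)\in(0,1)$. With this choice, $u_0>0$ and $\dot x_n=-\eta\kappa^nu_0$.

Along this curve $\dot\Gamma=hx_1\kappa^{1-n}$ is bounded on $[0,T)$, and so is $\Gamma$. Take $\delta_b=\eta-1$, and let $f(t)=\eta\Gamma(t)$ for $t<T$ and $f(t)=0$ afterwards. Assumption \ref{ass} holds, and
\[
\dot x_n=-(1+\delta_b)\big[\kappa^nu_0+\Gamma\sign(u_0)\big]+f,
\]
so $(x,\Gamma)$ is a closed-loop trajectory. Finally, $|x_2|=C\nu(T-t)^{\nu-1}$ increases from $C\nu T^{\nu-1}$ to infinity. For large $C$, the trajectory therefore avoids $\mathcal S_{\epsilon/2}$. \hfill$\square$

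\subsection{Proof of Proposition \ref{prop:repair}}

Inequality \eqref{eq:key} was derived without \eqref{eq:margin}, and it implies
\[
\dot W\le-c\kappa\|z\|^2+2|s|\big(M+\tfrac\gamma2\kappa|s|-\beta\Lambda\big).
\]
In the first phase the closed loop still has linear growth, and now $\Lambda\ge k\kappa^2|s|$. Hence $\beta\Lambda\ge\frac\gamma2\kappa|s|$ once $\kappa\ge\gamma/(2k\beta)$. So \eqref{eq:reach} holds for $t$ close to $T$ if the target is never met, with the same contradiction.

In the second phase $\kappa=1$ and $s^2\le(e_n^TPe_n)V\le p\epsilon$. Appendix \ref{app:barrier} then applies with $M+\frac\gamma2\sqrt{p\epsilon}$ in place of $M$, including in the definition of $\sigma$. Steps A) and B) in the proof of Theorem \ref{thm} are unchanged. \hfill$\square$

\end{document}
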